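\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ul}[1]{\underline{#1}}

\title{A Short Proof that Optimal Attribute Hiding is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a second-price auction for one item, in which the auctioneer may
conceal some of the item's attributes to strengthen competition. Guo and
Deligkas showed that finding the most profitable way to do so is NP-hard. We
give a short, self-contained proof of their theorem by reduction from
independent set. Like the original, it uses only binary attributes. It needs
just three bidders, whereas the original number of bidders grows with the
instance. The same construction gives NP-hardness for three bidders and three
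attributes, if the attributes may take many values. With two bidders, or with
two attributes, the problem is easy.
\end{abstract}

\section{Introduction}

A website that sells an advertisement slot usually knows something about the
visitor who will see it. Passing this knowledge on lets advertisers bid for the
visitors they want \cite{EKW07}, but it can also leave an advertiser without a
rival, and then a second-price auction earns little. Ghosh, Nazerzadeh and
Sundararajan \cite{GNS07} proposed to {\em cluster} visitor types into bundles
and to hold one auction per bundle. They proved that finding the best
clustering is NP-hard. Emek et al.\ \cite{EFGPT12} and Miltersen and Sheffet
\cite{MS12} allowed randomized {\em signals}, for which the optimum can be
found in polynomial time when the valuations are known.

Guo and Deligkas \cite{GD13} restricted the auctioneer to {\em hiding
attributes}. Suppose, for example, that a visitor is described by a device, a
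language and a time of day. The website may announce (Phone, French, ?), which
pools all French-speaking phone users. It may not pool an arbitrary set of
profiles. The main theorem of \cite{GD13} is that revenue maximization remains
NP-hard under this restriction.

Their proof, the only earlier one we know of, starts from monotone one-in-three
3SAT. It uses seven families of bundles, eleven auxiliary attributes, and three
kinds of weights, one of them perturbed by a small $\epsilon$. Two exchange
arguments determine the shape of an optimal scheme. The weights are then
realized by a separate pair of bidders for each profitable bundle, and the
verification of this last step is omitted for lack of space.

In this paper, we prove the theorem with three families of bundles, all of
weight $1$, and no auxiliary attributes. Three bidders serve the entire
construction, and a parity argument shows that they make no other bundle
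profitable. The only result used without proof is the NP-hardness of
independent set. We then observe that the same instances can be described with
three many-valued attributes, and that neither the three bidders nor the three
attributes can be lowered to two unless $\mathrm{P}=\mathrm{NP}$.

Several ingredients are borrowed. From \cite{GD13} we keep the plan of
prescribing the extra revenue of every bundle, the use of blocks of bits as
indices, and the idea of placing value on two opposite corners of a bundle. The
graph-theoretic step is also known, although we prove it in full. Subdividing
every edge twice raises the independence number by the number of edges, as
observed by Poljak \cite{Pol74}. Chleb\'{\i}k and Chleb\'{\i}kov\'a \cite{CC07}
obtained hardness results by representing subdivided graphs with axis-parallel
boxes in three dimensions, and our bundles form a representation of this kind.
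What we add is its application to attribute hiding, together with the three
bidders and the parity argument.

Related hardness results exist for other auction problems. Papadimitriou and
Pierrakos \cite{PP10} used packings of segments in three dimensions to study
optimal auctions with correlated values. Dughmi, Immorlica and Roth
\cite{DIR13} considered a bound on the number of signals. Chen, Qin and Liu
\cite{CQL13} considered a lower bound on the size of each bundle, and gave a
three-bidder reduction from partition. Their reduction pools arbitrary subsets,
which attribute hiding does not permit.

\section{Model Description}

We use the model and notation of \cite{GD13}. The item has $k$ attributes, and
attribute $i$ takes $C_i\ge 2$ values. An {\em instantiation} is an element of
\[\Omega=\prod_{i=1}^k\{0,\ldots,C_i-1\},\]
and $m=|\Omega|$.

\begin{definition}
A {\em natural bundle} is a $k$-tuple whose $i$-th entry is either a value of
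attribute $i$ or the symbol $?$, in which case the attribute is {\em hidden}.
We identify it with the set of instantiations obtained by filling in the hidden
attributes in all possible ways.
\end{definition}

There are $n\ge 2$ bidders. Bidder $i$ has a valuation $v_i(\omega)\ge 0$ for
each instantiation $\omega$, already weighted by the probability of
$\omega$.\footnote{Every nonnegative table arises in this way: take the uniform
distribution and unweighted valuations $m\,v_i(\omega)$.} The auctioneer knows
these $nm$ numbers. They are listed in the input, so a polynomial-time
algorithm may take time polynomial in $m$. For a bundle $b$, bidder $i$ bids
$v_i(b)=\sum_{\omega\in b}v_i(\omega)$. The revenue $2(b)$ is the second
largest of the $n$ bids, counted with multiplicity.

\begin{definition}
An {\em attribute hiding scheme} is a set $O$ of pairwise disjoint natural
bundles. Each bundle of $O$ is auctioned as a whole, and each remaining
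instantiation is auctioned on its own.
\end{definition}

The {\em extra revenue} of a natural bundle $b$ is
\[r(b)=2(b)-\sum_{\omega\in b}2(\omega).\]
A scheme $O$ earns $\sum_{b\in O}r(b)+\sum_{\omega\in\Omega}2(\omega)$ in
total. Hence it is optimal exactly when it maximizes $\sum_{b\in O}r(b)$.

\section{Hardness Result}

\begin{theorem}\label{thm:main}
Computing an optimal attribute hiding scheme is NP-hard. This holds even if
there are three bidders, all attributes are binary, and all valuations are
integers between $0$ and $m$.
\end{theorem}

\begin{proof}
Let $G=(V,E)$ be a simple graph with at least one vertex. Computing the size
$\alpha(G)$ of a largest independent set is NP-hard \cite{Kar72}. We construct
an auction whose optimal extra revenue is $|E|+\alpha(G)$.

\medskip\noindent{\bf The attributes.}
Let $N=|V|+2|E|$, and let $\ell$ be the least positive even integer with
$2^{\ell-1}\ge N$. There are $3\ell$ binary attributes, arranged in three {\em
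blocks} of length $\ell$. Thus $N\le m=2^{3\ell}<(8N)^3$.

Call a string of $\ell$ bits {\em odd} or {\em even} according to its number of
ones. Give every $z\in V\cup E$ its own odd string $\ul{z}$. Write $\ul{0}$,
$\ul{1}$ and $\ul{?}$ for $\ell$ copies of $0$, $1$ and $?$. Both $\ul{0}$ and
$\ul{1}$ are even.

Fix an order of the two endpoints of each edge. We call the following $N$
natural bundles {\em lines}:
\begin{align*}
&(\ul{x},\ul{x},\ul{?}) &&\text{for each vertex } x,\\
&(\ul{x},\ul{?},\ul{e})\ \text{ and }\ (\ul{?},\ul{y},\ul{e})
&&\text{for each edge } e=xy.
\end{align*}
In the last part of the proof we give three bidders such that, for every
natural bundle $b$,
\begin{equation}\label{eq:r}
r(b)=\begin{cases}1&\text{if $b$ is a line,}\\0&\text{otherwise.}\end{cases}
\end{equation}
The optimal extra revenue is then the largest number of pairwise disjoint
lines.

\medskip\noindent{\bf Counting disjoint lines.}
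Lines of different vertices are disjoint, and so are lines of different edges.
The two lines of an edge $e=xy$ meet at $(\ul{x},\ul{y},\ul{e})$. Among the
vertex lines, $(\ul{x},\ul{?},\ul{e})$ meets exactly that of $x$, and
$(\ul{?},\ul{y},\ul{e})$ meets exactly that of $y$.

Take the lines of the vertices in a largest independent set. Every edge has an
endpoint outside this set, so one of its two lines can be added. This gives
$|E|+\alpha(G)$ disjoint lines.

Conversely, take any family of disjoint lines. Let $S$ be the set of vertices
whose lines are in the family, and let $q$ be the number of edges inside $S$.
These $q$ edges contribute no line and every other edge contributes at most
one, so the family has at most $|E|+|S|-q$ members. Deleting from $S$ one
endpoint of each of the $q$ edges leaves an independent set, so
$|S|-q\le\alpha(G)$. The maximum is therefore $|E|+\alpha(G)$.

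\medskip\noindent{\bf The bidders.}
For $j\in\{0,1\}$, the {\em $j$-corner} of a line is the instantiation obtained
by replacing $\ul{?}$ with $\ul{j}$. A {\em wall} is an instantiation with at
least two even blocks. Since the two revealed blocks of a line are odd, a line
contains no wall, and it contains no corners other than its own two. The
valuations are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $0$-corner & $1$-corner & wall & otherwise\\
\hline
Bidder 1 & $1$ & $0$ & $0$ & $0$\\
Bidder 2 & $0$ & $1$ & $N$ & $0$\\
Bidder 3 & $0$ & $0$ & $N$ & $0$\\
\hline
\end{tabular}
\end{center}

Let $b$ be a natural bundle, and let $c_0$, $c_1$ and $w$ count the
$0$-corners, $1$-corners and walls in $b$. Sold separately, its instantiations
earn $Nw$. Sold together, they attract the bids
\[c_0,\qquad c_1+Nw,\qquad Nw.\]
If $w\ge 1$, then $c_0\le N\le Nw$, so the second price is $Nw$ and $r(b)=0$.
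If $w=0$, then $r(b)=\min\{c_0,c_1\}$. In particular, $r(b)=1$ for every line.

Now suppose $r(b)\ne 0$. Then $b$ contains no wall, and it contains both a
$1$-corner and the $0$-corner $\omega$ of some line $L$. Flipping a bit in
either odd block of $\omega$ produces a wall, so $b$ hides none of these bits.
That is, $b\subseteq L$. The $1$-corner in $b$ must then be that of $L$. The
two corners of $L$ differ in every attribute that $L$ hides, so $b$ hides all
of these attributes, and $b=L$. This proves \eqref{eq:r}.

The $3m$ valuations can be written down in time polynomial in $N$, and any
optimal scheme $O$ yields $\alpha(G)=\sum_{b\in O}r(b)-|E|$.
\end{proof}

\section{Few Attributes and Few Bidders}

The construction also applies when the number of attributes is fixed and their
ranges are allowed to grow.

\begin{prop}
Computing an optimal attribute hiding scheme is NP-hard for three bidders and
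three attributes, where the numbers $C_i$ are part of the input.
\end{prop}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, read each block as a single attribute
with $2^\ell$ values. Every bundle that is natural now was natural before, and
every line is still natural. Thus \eqref{eq:r} still holds, and the optimum is
unchanged.
\end{proof}

The next proposition shows that hardness begins at three in both respects. Its
statement about attributes already appears in \cite{GD13}.

\begin{prop}
With two bidders, or with at most two attributes, an optimal attribute hiding
scheme can be computed in polynomial time.
\end{prop}

\begin{proof}
With two bidders, $2(b)=\min\{v_1(b),v_2(b)\}$, so no scheme earns more than
$\min\{v_1(\Omega),v_2(\Omega)\}$. Hiding every attribute earns exactly this.

Bundles of size $1$ have no extra revenue and can be ignored. With one
attribute, this leaves only the schemes $\emptyset$ and $\{\Omega\}$. With two
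attributes, the available bundles are $\Omega$, the rows $(a,?)$ and the
columns $(?,a)$. Every row meets every column. So one of three schemes is
optimal: $\{\Omega\}$, the set of rows with $r(b)>0$, or the set of columns
with $r(b)>0$.
\end{proof}

\section{Future Research}

Our proof concerns exact optimization. Half of the instantiations in the
construction are walls, so every scheme earns at least $Nm/2$, and hiding
attributes adds at most $N$. The reduction therefore does not address the
question, raised in \cite{GD13}, of whether an efficient method can always
secure a constant fraction of the optimal revenue. Three bidders and three
attributes would be a natural first case in which to study it.

\end{document}
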